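\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Direct Proof of the Fundamental Duality Formula for Set-valued Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fundamental duality formula of Heyde and Schrage gives strong duality and dual attainment for convex problems whose values are upper closed subsets of a locally convex space. Its original proof applies scalar duality theory in each direction, treats improper directions separately and reassembles the results by a separation argument. We obtain the whole theorem from a single application of the algebraic Hahn--Banach theorem to an explicit sublinear functional. No scalar duality theorem, further separation argument or case distinction is needed.
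\end{abstract}

\section{Introduction}

Conjugate duality for functions with values in the complete lattice $\F(Z,C)$ of upper closed subsets of a preordered space $Z$ was developed by Hamel \cite{Hamel09,Hamel11}, Schrage \cite{Schrage} and others. Its applications include vector optimization and risk measurement in markets with transaction costs; see the survey \cite{Survey}. The basic strong duality result for a general perturbation function $f:X\times Y\to\F(Z,C)$ is the fundamental duality formula of Heyde and Schrage \cite[Theorem 4.4]{HS}. Its regularity condition only asks that each linear scalarization of $f(x_0,\cdot)$ be upper semicontinuous at the origin, for some feasible point $x_0$.

Strong duality in this setting has been approached in two ways. Hamel \cite{Hamel11} separates convex sets in a product space. This requires a graph with an interior point, which the above condition does not provide. Schrage \cite{Schrage} and Heyde and Schrage \cite{HS} fix a direction $z^*$ and invoke a scalar duality theorem for the corresponding scalarization. The Lagrange duality of Hamel and L\"ohne \cite{HL} also passes through scalarized problems. This second method works under the weak regularity condition, but it presupposes the scalar theory. We know of no earlier proof of the theorem of Heyde and Schrage by another method.

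The aim of this note is to give a proof that starts from the Hahn--Banach theorem and uses it once. Instead of fixing a direction, we fix a point $w$ outside the primal value and a seminorm in which $w$ has distance one from that set. These data define a sublinear functional on $Y\times Z$, and any linear minorant of it supplies both dual variables $y^*$ and $z^*$. The pair cuts off $w$, which gives strong duality. Since the distance is exactly one, $y^*$ is automatically optimal for $z^*$, which gives attainment. Properness of the scalarization and continuity of $y^*$ are read off from the same inequality.

Section \ref{sec:notation} fixes the notation. Section \ref{sec:HB} contains the Hahn--Banach argument and an account of its classical sources. The duality formula is proved in Section \ref{sec:FDF}, where we also compare the proof with the original one.

\section{Basic notions and notation}\label{sec:notation}

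We adopt the setting of \cite[Section 4]{HS}. Thus $X$, $Y$ and $Z$ are real Hausdorff locally convex spaces with topological duals $X^*$, $Y^*$ and $Z^*$, and $C\subseteq Z$ is a nonempty closed convex cone. As in \cite{HS}, the cone
\[
C^-=\{z^*\in Z^*\mid z^*\le 0\text{ on }C\}
\]
is assumed to contain a nonzero element, which is equivalent to $C\ne Z$. We write $\F(Z,C)$ for the collection of all $A\subseteq Z$ with $A=\cl(A+C)$. The intersection of an empty family of subsets of $Z$ is $Z$.

A function $f:X\times Y\to\F(Z,C)$ is \emph{convex} if its graph
\[
\gr f=\{(x,y,z)\mid z\in f(x,y)\}
\]
is convex. Its domain $\dom f$ consists of the points at which its value is nonempty. Its \emph{marginal function} and its \emph{scalarizations} are
\[
f_X(y)=\cl\bigcup_{x\in X}f(x,y),\qquad
\varphi_{(f,z^*)}(x,y)=\inf_{z\in f(x,y)}-z^*(z),
\]
with $\inf\emptyset=+\infty$. An extended real-valued function is \emph{proper} if it is not identically $+\infty$ and never takes the value $-\infty$. We put
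\[
M=\{z^*\in C^-\setminus\{0\}\mid \varphi_{(f,z^*)}\text{ is proper}\}.
\]

We need Hamel's negative conjugate \cite[Definition 5]{Hamel09} only at $x^*=0$. For $y^*\in Y^*$ and $z^*\in C^-\setminus\{0\}$ it is defined there by
\[
(-f^*)((0,y^*),z^*)
=\cl\bigcup_{(x,y)\in X\times Y}\bigl(f(x,y)+\{u\in Z\mid z^*(u)\le y^*(y)\}\bigr).
\]
We abbreviate this dual objective by $D(y^*,z^*)$ and the primal value $f_X(0)$ by $P$. Let
\[
G=\{(y,z)\in Y\times Z\mid z\in f(x,y)\text{ for some }x\in X\}.
\]
This is a projection of $\gr f$, so it is convex if $f$ is. In terms of $G$ the definitions read
\begin{equation}\label{eq:PD}
\begin{split}
P&=\cl\{z\in Z\mid (0,z)\in G\},\\
D(y^*,z^*)&=\cl\bigcup_{(y,z)\in G}\{v\in Z\mid z^*(v)\le y^*(y)+z^*(z)\}.
\end{split}
\end{equation}
Taking $y=0$ and $v=z$ gives weak duality, $P\subseteq D(y^*,z^*)$. The view of the conjugate as a description of the half-spaces containing a graph is well known; compare \cite[Remark 5.9]{Survey} and \cite{NSTY}.

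\section{A consequence of the Hahn--Banach theorem}\label{sec:HB}

The only theorem we quote is the algebraic Hahn--Banach theorem: \emph{every real-valued sublinear functional on a real vector space has a linear minorant} (see, e.g., \cite[Theorem 1.1]{Brezis}, applied to the subspace $\{0\}$). Topologies play no role in this section.

\begin{proposition}\label{prop:HB}
Let $G\subseteq Y\times Z$ be any convex set such that
\begin{equation}\label{eq:abs}
\forall y\in Y\ \exists t>0\ \exists z\in Z:\quad (y,z)\in tG.
\end{equation}
Let $w\in Z$ and let $q:Z\to\R$ be sublinear with $q(w-z)\ge1$ whenever $(0,z)\in G$. Then there are linear functionals $y^*$ on $Y$ and $z^*$ on $Z$ such that $z^*\le q$ and
\begin{equation}\label{eq:key}
\forall (y,z)\in G:\quad y^*(y)+z^*(z)\le z^*(w)-1.
\end{equation}
\end{proposition}

\begin{proof}
For $(y,v)\in Y\times Z$ put
\[
p(y,v)=\inf\{q(v+tw-z)-t\mid t\ge0,\ z\in Z,\ (y,z)\in tG\}.
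\]
By \eqref{eq:abs}, $p<+\infty$. Since $q$ is sublinear and $tG+t'G\subseteq(t+t')G$ for $t,t'\ge0$, the function $p$ is positively homogeneous and subadditive. The assumption on $q$ gives $q(tw-z)\ge t$ for $(0,z)\in tG$, with equality for $t=0$, so $p(0,0)=0$. Hence $0\le p(y,v)+p(-y,-v)$, and $p$ is real-valued.

Let $(y,v)\mapsto y^*(y)+z^*(v)$ be a linear minorant of $p$. The choice $t=0$ gives $z^*(v)\le p(0,v)\le q(v)$. For $(y,z)\in G$, the choice $t=1$ gives $y^*(y)+z^*(z-w)\le p(y,z-w)\le-1$.
\end{proof}

\begin{remark}
The tools are classical. For $Y=\{0\}$ the proposition is a form of the Mazur--Orlicz theorem \cite{MO}, and $p$ is modelled on the auxiliary functional in the usual proof of that theorem; see Pt\'ak \cite{Ptak}. Simons \cite{Simons07,Simons11} derives scalar Lagrange and Fenchel duality from closely related sandwich results.

The normalization of $q$ in the next section comes from the duality theorem for the distance to a convex set \cite[Section 5.13]{Luenberger}. Ararat, Ulus and Umer \cite{AUU} use the dual of such a distance problem to generate supporting half-spaces in finite-dimensional vector optimization. What we add is the observation that these devices, applied in $Y\times Z$ with the topology of $Y$ ignored until the last step, yield the entire set-valued theorem.
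\end{remark}

\section{The fundamental duality formula}\label{sec:FDF}

We now prove the theorem of Heyde and Schrage with its original hypotheses and conclusions.

\begin{theorem}[{\cite[Theorem 4.4]{HS}}]\label{thm:main}
Let $f:X\times Y\to\F(Z,C)$ be convex and $(x_0,0)\in\dom f$. Suppose that $\varphi_{(f,z^*)}(x_0,\cdot)$ is upper semicontinuous at $0$ for every $z^*\in C^-\setminus\{0\}$. Then
\[
f_X(0)=\bigcap_{y^*\in Y^*,\ z^*\in C^-\setminus\{0\}}(-f^*)((0,y^*),z^*),
\]
and there is a family $(y^*_{z^*})_{z^*\in M}$ in $Y^*$ with
\[
f_X(0)=\bigcap_{z^*\in M}(-f^*)((0,y^*_{z^*}),z^*).
\]
\end{theorem}

\begin{proof}
Write $\sigma(z^*)=\sup_{z\in P}z^*(z)$, and call $y^*\in Y^*$ a \emph{multiplier} for $z^*$ if
\begin{equation}\label{eq:mult}
\forall (y,z)\in G:\quad y^*(y)+z^*(z)\le\sigma(z^*).
\end{equation}
In that case $z^*\le\sigma(z^*)$ on $D(y^*,z^*)$, by \eqref{eq:PD}. For $z^*\in M$ let $y^*_{z^*}$ be a multiplier if there is one, and $0$ otherwise. By weak duality,
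\[
P\subseteq\bigcap_{y^*\in Y^*,\ z^*\in C^-\setminus\{0\}}D(y^*,z^*)
\subseteq\bigcap_{z^*\in M}D(y^*_{z^*},z^*).
\]
Both formulas therefore follow if, given $w\notin P$, we find some $z^*\in M$ that has a multiplier and satisfies $\sigma(z^*)<z^*(w)$.

Fix $z_0\in f(x_0,0)$. Each function $\varphi_{(f,z^*)}(x_0,\cdot)$ with $z^*\in C^-\setminus\{0\}$ is less than $+\infty$ at $0$, hence bounded above near $0$ by upper semicontinuity. In particular $f(x_0,y)\neq\emptyset$ for $y$ near $0$, so $G$ satisfies \eqref{eq:abs}. As $P$ is closed and nonempty, $w$ has a finite positive distance from $P$ in some continuous seminorm $q$. We scale $q$ so that
\[
\inf_{z\in P}q(w-z)=1
\]
and take $y^*$ and $z^*$ from Proposition \ref{prop:HB}.

Since $z^*\le q$, the functional $z^*$ is continuous. Together with \eqref{eq:key} for $y=0$ this yields
\[
\forall z\in P:\quad 1\le z^*(w-z)\le q(w-z).
\]
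Taking the infimum over $z\in P$, we obtain
\[
\sigma(z^*)=z^*(w)-1.
\]
Thus $z^*\ne0$, and $z^*\in C^-$ because $z^*$ is bounded above on $z_0+C\subseteq P$. Moreover, \eqref{eq:key} turns into \eqref{eq:mult}, that is,
\begin{equation}\label{eq:minorant}
\forall (x,y)\in X\times Y:\quad y^*(y)-\sigma(z^*)\le\varphi_{(f,z^*)}(x,y).
\end{equation}
Hence $\varphi_{(f,z^*)}$ never takes the value $-\infty$, and $z^*\in M$. Finally, \eqref{eq:minorant} with $x=x_0$ shows that the linear functional $y^*$ is bounded above near $0$. So $y^*$ is continuous, and it is a multiplier for $z^*$.
\end{proof}

\begin{remark}
The proof in \cite{HS} rests on the following results.
\begin{enumerate}
\item[(i)] The scalar fundamental duality theorem \cite[Theorem 2.7.1]{Zalinescu}. Its usual proof needs the continuity of a convex function that is locally bounded above, and the existence of subgradients at points of continuity, which is obtained by separation.
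\item[(ii)] The fact that an improper convex function equals $-\infty$ on the interior of its domain. This handles the directions to which (i) does not apply.
\item[(iii)] The representation of $f_X(0)$ as an intersection of half-spaces, which is a second separation argument.
\item[(iv)] The rules relating convexity, the marginal function and the conjugate of $f$ to their counterparts for the scalarizations.
\end{enumerate}
Proposition \ref{prop:HB} takes the place of (i) and (iii) together. Item (ii) disappears because every direction produced by the construction is proper. Item (iv) is not needed, since no scalar optimization problem or scalar conjugate is formed.
\end{remark}

\begin{remark}
The family constructed in \cite{HS} is optimal in each single direction, although this is not part of the statement. So is ours, because every $z^*\in C^-\setminus\{0\}$ has a multiplier. This is trivial if $\sigma(z^*)=+\infty$. Otherwise, choose $w$ with $z^*(w)=\sigma(z^*)+1$ and apply Proposition \ref{prop:HB} with $q=z^*$. The only linear minorant of $z^*$ is $z^*$ itself, so \eqref{eq:key} is \eqref{eq:mult}, and $y^*$ is continuous by \eqref{eq:minorant}. From \eqref{eq:PD} we now get, for all $z^*\in M$ and $y^*\in Y^*$,
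\[
D(y^*_{z^*},z^*)=\{v\in Z\mid z^*(v)\le\sigma(z^*)\}\subseteq D(y^*,z^*).
\]

The scalar theorem used in \cite{HS} is a special case. Let $\Phi$ be a proper convex function on $X\times Y$ such that $\Phi(x_0,\cdot)$ is finite and continuous at $0$. Take $Z=\R$, $C=\R_+$ and $f(x,y)=\{r\in\R\mid r\ge\Phi(x,y)\}$. A multiplier $y^*$ for $z^*=-1$ satisfies $\inf_{x}\Phi(x,0)\le-\Phi^*(0,y^*)$, and the opposite inequality holds for every element of $Y^*$ by the definition of $\Phi^*$.
\end{remark}

\begin{remark}
The proof uses neither the topology of $X$ nor the local convexity of $Y$. The regularity condition serves only to obtain \eqref{eq:abs} and the continuity of a linear functional satisfying \eqref{eq:minorant}. It is therefore enough to assume that $\inf_{x\in X}\varphi_{(f,z^*)}(x,\cdot)$ is bounded above near $0$ for each $z^*\in C^-\setminus\{0\}$. If $Y=\R^n$, then \eqref{eq:abs} alone suffices.
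\end{remark}

The last example explains why the continuity of $y^*$ is established only after $z^*$ has been found: under the hypotheses of the theorem, $G$ may have empty interior and $p$ may be discontinuous.

\begin{example}
Let $X=\{0\}$, let $Z$ be $\ell^1$ with its norm topology and let $Y$ be $\ell^1$ with its weak topology. Put $C=\{0\}$ and $f(0,y)=\{y\}$. The scalarizations $y\mapsto-z^*(y)$ are continuous, so Theorem \ref{thm:main} applies. Here $P=\{0\}$, and $G$ is the diagonal, which has empty interior. For $w=e_1$ and $q=\|\cdot\|_1$ we find
\[
p(y,0)=\inf_{t>0}\bigl(\|te_1-y\|_1-t\bigr)=-y_1+\sum_{n\ge2}|y_n|.
\]
Every weak neighborhood of $0$ contains a subspace of finite codimension, hence a line on which $y_1=0$. Consequently $p$ is unbounded above on every neighborhood of the origin in $Y\times Z$.
\end{example}

\end{document}
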